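# Learning a High-dimensional Linear Structural Equation Model with Hub Nodes: The Indegree Suffices for Backward Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Moon, Park and Jeon (2021) recover a linear structural equation model (SEM) satisfying the backward selection condition from $n=\Omega(d^2\log p)$ samples for sub-Gaussian errors, and from $n=\Omega(d^2p^{2/m})$ samples for errors with $4m$ moments. Here $p$ is the number of nodes and $d$ is the maximum degree of the moralized graph, which a single hub can raise to $p-1$. They ask whether a constraint on the maximum indegree $q$ can replace the constraint on $d$. This paper shows that it can. A polynomial-time algorithm recovers the graph from $n=\Omega(q\log p)$ samples, whatever the value of $d$. It needs four moments, and it needs neither incoherence nor a bound on the spectrum of the full covariance matrix. The main observation is that the dense regressions created by hubs have $\ell_1$-norms that do not grow with the outdegree. We also prove a lower bound, and an extension in which an adversary corrupts a constant fraction of every column of the data.

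**Keywords:** backward selection, directed acyclic graph, hub nodes, linear structural equation model, structure learning, $\ell_1$-regularization

## 1. Introduction

A directed acyclic graphical (DAG) model records which variables act directly on which others. Observational data do not determine the graph in general, so structure learning starts from a condition that makes it identifiable. For linear SEMs, such conditions include non-Gaussian errors (Shimizu et al., 2006), equal error variances (Peters and Bühlmann, 2014), and the forward and backward selection conditions, which allow unequal variances (Ghoshal and Honorio, 2018; Park, 2020).

The two selection conditions have led to different sample bounds. Forward methods need a sample size governed by the maximum indegree $q$ (Chen et al., 2019; Gao et al., 2022), and Shin et al. (2026) recently obtained the order $q\log p$ in polynomial time for well-conditioned Gaussian models. The high-dimensional guarantees for backward methods involve the maximum degree $d$ of the moralized graph. They are $d^4\log p$ in Ghoshal and Honorio (2018), and $d^2\log p$ in Park et al. (2021) and Hwang et al. (2023). Choi et al. (2023) allow dense moralized graphs, but use $n=\Omega(p)$ samples. The difference matters already for a star, where $q=1$ and $d=p-1$. Park et al. (2021, Section 6) name star and bipartite graphs as obstacles and leave an indegree-based guarantee open.

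This paper provides that guarantee. We prove that $n=\Omega(q\log p)$ samples suffice under the backward condition, using $O(p^2)$ convex programs. As in the works above, this notation suppresses signal and variance parameters. Corollary 8 displays all of them, and none has to deteriorate as the outdegree grows. Compared with the main result of Park et al. (2021):

- the factor $d^2$ becomes $q$;
- incoherence is removed, and the minimum signal assumption is imposed only on edge weights;
- the factor $p^{2/m}$ becomes $\log p$, already for $m=1$.

To our knowledge, this is the first guarantee under the backward condition with logarithmic sample size and unrestricted outdegree.

Section 2 fixes notation and reviews existing algorithms. Section 3 gives the algorithm, its guarantees, its cost and a comparison with earlier bounds. Section 4 works out an example, and Section 5 states what remains open. The proofs are in the appendices.

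## 2. Preliminaries

### 2.1 Problem Set-up and Notations

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, with $p\ge2$. We write $\mathrm{Pa}(j)$, $\mathrm{An}(j)$ and $\mathrm{De}(j)$ for the parents, ancestors and descendants of $j$, and put $\mathrm{Nd}(j)=V\setminus(\mathrm{De}(j)\cup\{j\})$. A set is *ancestral* if it contains the parents of its members. An *ordering* of $G$ lists every node after its parents. The number $q\ge1$ bounds the indegree. The moralized graph joins each node to its parents, children and co-parents, and $d$ is its maximum degree.

We abbreviate $A\setminus\{j\}$ to $A\setminus j$. The symbol $\mathbb P_n$ denotes an average over $n$ observations. Inside such an average, a vector $z\in\mathbb R^n$ is treated as a variable with value $z_i$ at observation $i$.

### 2.2 Linear Structural Equation Models

The model is
$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{jk}X_k+\epsilon_j,\qquad j\in V, \tag{1}$$
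with independent centered errors of variances $\sigma_j^2\ge\sigma_{\min}^2>0$. We set $\beta_{jk}=0$ for $k\notin\mathrm{Pa}(j)$. Let $\Sigma=\mathrm{Cov}(X)$ and $\Theta=\Sigma^{-1}$. With $e_k$ the standard basis vectors, define
$$a_j=e_j-\sum_k\beta_{jk}e_k,\qquad L=\max_j\|a_j\|_1 ,$$
so that $\langle a_j,X\rangle=\epsilon_j$.

For $S\subset V\setminus j$, let $U(j,S)$ be the set of vectors $u$ supported on $S\cup\{j\}$ with $u_j=1$. Put
$$v(j\mid S)=\min_{u\in U(j,S)}\mathrm{Var}\langle u,X\rangle ,$$
and let $\xi(j\mid S)$ be the residual $\langle u,X\rangle$ at the minimizer. It is uncorrelated with $X_S$, and its covariance with $X_j$ is $v(j\mid S)$. The quantity $v(j\mid S)$ is the Schur complement that Park et al. (2021) estimate and call a conditional variance. It is nonincreasing in $S$.

We use two standard facts. First,
$$\xi(j\mid S)=\epsilon_j\quad\text{whenever }\mathrm{Pa}(j)\subset S\subset\mathrm{Nd}(j). \tag{2}$$
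Second, if $A$ is ancestral, then $X_A$ is itself a linear SEM, with inverse covariance $\sum_{c\in A}a_ca_c^\top/\sigma_c^2$ restricted to $A$. Therefore
$$\frac1{v(\ell\mid A\setminus\ell)}=\sum_{c\in A}\frac{a_{c\ell}^2}{\sigma_c^2},\qquad \ell\in A. \tag{3}$$

### 2.3 Identifiability and Existing Algorithms

A forward method repeatedly selects the node with the smallest residual variance given the nodes already selected. The regression of a correct candidate involves only its parents, which explains the dependence on $q$.

A backward method repeatedly removes the node with the largest residual variance given all other remaining nodes. The backward condition ensures that this node has no remaining child. It does not imply the forward condition, and Section 4 gives a model in which forward selection fails even in the population.

Backward methods must also regress nodes that still have children. Such a regression can involve the entire neighborhood of the node in the moralized graph. Ghoshal and Honorio (2018) estimate these regressions through the inverse covariance matrix, and Park et al. (2021) recover their supports with the lasso. This is how $d$ enters their bounds. The algorithm below uses only the optimal values of the regressions, and finds the parents in a separate step.

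## 3. Algorithm

The algorithm receives $2n$ i.i.d. observations, split into two halves. It also receives an error probability $\delta\in(0,1)$ and the bounds $K$, $M$ and $\beta_{\min}$ of Section 3.1.1. It does not need $q$ or $d$. Set
$$t=\log\frac{20p^3}{\delta},\qquad \zeta=M\sqrt{\frac{Kt}{n}},\qquad T=\sqrt{\frac{n\zeta}{t}}. \tag{4}$$
Let $\psi(y)=\max\{-T,\min\{y,T\}\}$ and $\widetilde X_k=\psi(X_k)$. The Huber loss is
$$\rho(y)=\max_{|z|\le T}(2zy-z^2).$$
It equals $y^2$ on $[-T,T]$, and it is convex and $2T$-Lipschitz.

**Ordering estimation.** On the first half of the sample, compute
$$\widehat v(j\mid S)=\min_{u\in U(j,S)}\Big\{\mathbb P_n\,\rho(\langle u,\widetilde X\rangle)+13\zeta\|u\|_1\Big\}. \tag{5}$$
The penalty is part of the score. It offsets overfitting, so that the score of a node with no remaining child stays above its error variance.

**Parent estimation.** On the second half, scan the predecessors of $j$ from last to first. When $k$ is examined, let $C$ consist of the nodes before $k$ and the parents of $j$ accepted so far. Solve
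$$\max_{z\in\mathbb R^n}\ \mathbb P_n z\widetilde X_k\quad\text{subject to}\quad \|z\|_\infty\le T,\quad \mathbb P_nz^2\le2M,\quad |\mathbb P_nz\widetilde X_m|\le3\zeta\ \ (m\in C). \tag{6}$$
Put $\widehat\beta_{jk}=\mathbb P_nz\widetilde X_j/\mathbb P_nz\widetilde X_k$, or zero if the denominator vanishes.

The direction of the scan matters for hubs. The children of a hub can predict it almost perfectly, so a vector $z$ nearly orthogonal to all of them may carry almost no signal. When the scan reaches the hub, at most $q$ of its descendants remain in $C$.

**Algorithm 1: Backward Learning with Hub Nodes**

1. Set $A=V$. For $r=p,\dots,1$, choose $\widehat\pi_r\in\arg\max_{j\in A}\widehat v(j\mid A\setminus j)$ and remove it from $A$.
2. For each $r$, set $j=\widehat\pi_r$ and $\widehat{\mathrm{Pa}}(j)=\emptyset$. For $s=r-1,\dots,1$:
   - set $k=\widehat\pi_s$ and $C=\{\widehat\pi_1,\dots,\widehat\pi_{s-1}\}\cup\widehat{\mathrm{Pa}}(j)$;
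   - solve (6), and add $k$ to $\widehat{\mathrm{Pa}}(j)$ if $|\widehat\beta_{jk}|>\beta_{\min}/2$.
3. Return the graph $\widehat G$ with these parent sets.

Exact optimization is unnecessary. The proofs allow $\widehat v$ to exceed the minimum in (5) by up to $\zeta$. They allow $z$ to be any feasible point of (6) with objective within $\zeta$ of the maximum, computed deterministically from the columns in $C\cup\{k\}$.

Several ingredients come from earlier work. Backward removal is that of Ghoshal and Honorio (2018) and Park et al. (2021). Truncation at the scale $(n/\log p)^{1/4}$, and its use with the Huber loss, follow Fan et al. (2021) and Sun et al. (2020). Controlling a regression risk through an $\ell_1$-norm alone goes back to Greenshtein and Ritov (2004). Program (6) adapts the debiasing weights of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Shin et al. (2026) use one-sided score bounds and a reverse scan in the forward setting, with different statistics. What is added here is an analysis of both steps that is free of the outdegree.

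### 3.1 Theoretical Guarantees

Proposition 2 of Park et al. (2021) bounds the support size of each population regression by $d$. The next proposition replaces it with a bound that does not involve $d$.

**Proposition 1.** *Suppose that every edge weight has magnitude at least $\beta_{\min}\in(0,1]$. For every ancestral set $A$ and every $\ell\in A$, the minimizer $u$ defining $v(\ell\mid A\setminus\ell)$ satisfies $\|u\|_1\le L/\beta_{\min}$.*

The reason is that each additional child contributes new coefficients to the regression, but also increases the precision (3) by which all the coefficients are divided.

#### 3.1.1 Assumptions

**Assumption 2 (Moments).** *For some $K\ge3$ and $M>0$, every node satisfies $\mathbb E\epsilon_j^4\le K\sigma_j^4$ and $\Sigma_{jj}\le M$.*

**Assumption 3 (Backward Selection).** *There are $\tau>0$ and a strict partial order $\prec$ on $V$, with $k\prec j$ for every edge $k\to j$, such that*
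$$v(\ell\mid D_j\setminus\ell)\le\sigma_j^2-\tau\quad\text{for all }\ell\prec j,\qquad\text{where } D_j=\{j\}\cup\{k:k\prec j\}.$$

**Assumption 4 (Minimum Edge Weight).** *Every edge satisfies $|\beta_{jk}|\ge\beta_{\min}$, where $\beta_{\min}\in(0,1]$.*

Assumption 2 covers both error classes of Park et al. (2021), whose constants also depend on $\max_j\Sigma_{jj}$.

Assumption 3 covers both forms in which they use their Assumption 5. If $\prec$ is ancestry, it says that their assumption holds for every ordering. If $\prec$ is a total order, it is the comparison with all predecessors used in their Appendix B, where the ordering is taken to be unique. The algorithm does not know $\prec$.

Comparing only with ancestors along a single ordering would not identify the graph. For example, the chain $1\to2\to3$ with weights $1,2$ and standard Gaussian errors has the same law as a fork $1\leftarrow2\to3$. The chain passes that weaker test because its error variances are equal. The fork passes it along $(2,3,1)$, since $v(2\mid 3)=2/9<1$ and $v(2\mid 1,3)=1/5<1/2$.

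Two further quantities appear in the bounds. Let $R\ge1$ be any number such that, for all $\ell\prec j$, there is a vector $u^{j\ell}\in U(\ell,D_j\setminus\ell)$ with
$$\|u^{j\ell}\|_1\le R,\qquad \mathrm{Var}\langle u^{j\ell},X\rangle\le\sigma_j^2-\tau. \tag{7}$$
Also define
$$W_{jk}=(\mathrm{Nd}(k)\cup\mathrm{Pa}(j))\setminus k,\qquad \nu=\min_{j,k\in V}v(k\mid W_{jk}).$$
Neither quantity requires an additional assumption, as the next result shows. In it, $\lambda_{\min}$ is the smallest eigenvalue among the covariance matrices of the nonempty parent sets.

**Proposition 5.** *Under Assumptions 2–4, the following hold.*

*(a) One may take $R=L/\beta_{\min}$. If all error variances equal $\sigma^2$, then Assumption 3 holds automatically with $\tau=\sigma^2\beta_{\min}^2/2$, and for this $\tau$ one may take $R=2L$.*

*(b) $\nu\ge\max\{1/\max_k\Theta_{kk},\ \sigma_{\min}^2(\sigma_{\min}^2/M)^q\}$. If $G$ has no directed path with two edges, then $\nu=\min_k\sigma_k^2$.*

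*(c) $L\le1+\min\{\sqrt{qM/\lambda_{\min}},\ q\sqrt{M/\nu}\}$.*

#### 3.1.2 Main Result

We treat the parents first and the ordering second.

**Theorem 6.** *Suppose that Assumptions 2 and 4 hold, and that Step 2 of Algorithm 1 is run with a fixed ordering of $G$. If*
$$n\ge900\,\frac{KML^2}{\nu\beta_{\min}^2}\,t,$$
*then it finds all parent sets with probability at least $1-\delta/2$.*

**Theorem 7.** *Suppose that Assumptions 2 and 3 hold. If*
$$n\ge900\,\frac{KM^2R^2}{\tau^2}\,t,$$
*then Step 1 returns an ordering of $G$ with probability at least $1-\delta/2$.*

The proofs are in Appendices A and B. Step 1 could visit any of exponentially many sets, but its proof needs concentration for only $O(p^2)$ fixed linear combinations of $X$.

The two halves are independent, so Theorem 6 applies conditionally on the ordering from Theorem 7. Proposition 5 then gives the main result.

**Corollary 8 (Recovery with Unrestricted Outdegree).** *Under Assumptions 2–4, Algorithm 1 returns $G$ with probability at least $1-\delta$ whenever*
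$$n\ \ge\ 900K\left(\frac{M^2R^2}{\tau^2}+\frac{ML^2}{\nu\beta_{\min}^2}\right)\log\frac{20p^3}{\delta}. \tag{8}$$
*In particular, each of the following suffices, for every value of $d$.*

- *A sample size linear in the indegree:*
$$n\ \ge\ \frac{3600KM^2}{\lambda_{\min}\beta_{\min}^2}\left(\frac M{\tau^2}+\frac1\nu\right)q\,\log\frac{20p^3}{\delta}. \tag{9}$$
- *A sample size $n\ge C_0\log(p/\delta)$, where $C_0$ depends only on $q,K,M,\sigma_{\min},\beta_{\min}$ and $\tau$. No eigenvalue enters this bound.*

Bound (9) uses $R=L/\beta_{\min}$ and $L^2\le4qM/\lambda_{\min}$. The second statement uses the second bounds in Proposition 5(b) and (c).

The shorthand $q\log p$ should be read through (9). A node with $q$ parents forces $q\beta_{\min}^2\lambda_{\min}\le M$, so the other parameters cannot all stay fixed as $q\to\infty$. The same caveat applies to the shorthand $d^2\log p$.

For fixed $K,M,L,R$ and $\nu$, bound (8) has order $(\tau^{-2}+\beta_{\min}^{-2})\log p$. This order cannot be improved.

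**Theorem 9.** *Let $p\ge32$ and $\tau,\beta_{\min}\in(0,1/2]$. Consider the Gaussian models satisfying Assumptions 2–4 with $q=1$, $M=2$, $L\le2$, $R=2$ and $\nu\ge3/4$. Any estimator using at most*
$$\frac{\log\lfloor p/2\rfloor}{12\min\{\tau,\beta_{\min}\}^2}$$
*observations fails with probability at least $1/2$ on one of these models.*

Park et al. (2021) also suggest a robust extension. The score (5) gives one under cellwise corruption, a setting studied for precision matrices by Loh and Tan (2018). In this setting every observation may contain corrupted entries.

**Theorem 10.** *Suppose that Assumptions 2–4 hold. An adversary sees $n$ observations and replaces at most $\alpha n$ entries in each column. Use $t=\max\{\log(20p^3/\delta),\alpha n\}$ in (4), and run both steps of Algorithm 1 on these data. In Step 2, replace the test by the rule that accepts $k$ when*
$$\widehat v(j\mid C)>\widehat v(j\mid\{\widehat\pi_1,\dots,\widehat\pi_{r-1}\})+\nu\beta_{\min}^2/2 .$$
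*Then $\widehat G=G$ with probability at least $1-\delta$, provided that*
$$\max\left\{\alpha,\frac{\log(20p^3/\delta)}n\right\}\le\frac1{3600KM^2}\min\left\{\frac{\tau^2}{R^2},\frac{\nu^2\beta_{\min}^4}{L^2}\right\}.$$
*A known positive lower bound may replace $\nu$ throughout.*

The tolerated fraction $\alpha$ depends on neither $p$ nor $d$.

### 3.2 Computational Complexity

Algorithm 1 solves $O(p^2)$ convex programs, each with at most $\max\{n,p\}$ variables. Comparison with $u=e_j$ shows that the minimizers in (5) satisfy $\|u\|_1\le1+T^2/(13\zeta)$. The feasible set of (6) lies in $[-T,T]^n$ and contains the centered cube of half-width $\min\{T,\sqrt{2M},3\zeta/T\}$. The ellipsoid method therefore reaches the required accuracy in polynomial time, with an exponent independent of $q$ and $d$.

### 3.3 Comparisons to Other Works

The table suppresses model parameters, as the cited papers do.

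| Method | Condition | Errors | Sample size | Time |
|---|---|---|---|---|
| Ghoshal and Honorio (2018) | backward | sub-Gaussian | $d^4\log p$ | polynomial |
| Park et al. (2021) | backward, incoherence | sub-Gaussian | $d^2\log p$ | polynomial |
| Park et al. (2021) | backward, incoherence | $4m$ moments | $d^2p^{2/m}$ | polynomial |
| Gao et al. (2022) | equal variances | Gaussian | $q\log(p/q)$ | $p^{O(q)}$ |
| Shin et al. (2026) | forward | Gaussian | $q\log p$ | polynomial |
| Corollary 8 | backward | four moments | $q\log p$ | polynomial |

The gain over Park et al. (2021) does not come from moving $d$ into another parameter. Their sub-Gaussian analysis uses order $d^2(\tau^{-2}+\theta_{\min}^{-2})\log p$ samples. Here $\theta_{\min}$ bounds from below all nonzero regression coefficients that they encounter, including the edge weights.

To compare on their class, fix $K$, $M$ and $\sigma_{\min}$. Suppose that the covariance matrices of the moral neighborhoods have eigenvalues bounded away from zero, which is the population form of their dependency assumption. The regression vectors then have bounded Euclidean norm and at most $d$ nonzero coefficients. Hence $R^2=O(d)$, $L^2=O(q)$ and, by (3), $1/\nu=O(d)$. Bound (8) becomes
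$$O\big((d\,\tau^{-2}+qd\,\beta_{\min}^{-2})\log p\big),$$
which is never of larger order than theirs.

Hubs also affect the known bounds for equal-variance Gaussian models. Those of Daskalakis et al. (2025) and Shin et al. (2026) grow at least linearly in $\max_k\Theta_{kk}$, and that of Gao et al. (2022) grows with the condition number of $\Sigma$. By (3), these quantities are of order at least $p$ for a star with unit weights, whereas (8) is $O(\log p)$. For well-conditioned Gaussian models satisfying the forward condition, however, Shin et al. have a better joint dependence on the indegree and the signal parameters than (9).

## 4. An Example with Hub Nodes

Let $p\ge8$, let $X_1,X_2,X_3$ be roots of variance one, and set
$$X_{3+i}=X_i+\epsilon_{3+i}\quad(i=1,2,3),\qquad X_c=\tfrac25(X_4+X_5+X_6)+\epsilon_c\quad(7\le c\le p).$$
All non-root errors have variance $1/4$. This model lies outside the high-dimensional guarantees above for three reasons.

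- The moralized graph has $d=p-3$.
- The regression of a leaf on all other nodes is supported on the three hubs. Regressing another leaf on the hubs gives coefficients of $\ell_1$-norm $6/5>1$, so incoherence fails in the population.
- The leaves have variance $17/20$, the roots $1$ and the hubs $5/4$. Forward selection therefore starts with a leaf.

Take $\prec$ to be ancestry. By (3), a root has residual variance $1/5$ in every set $D_j$ that contains its child. A hub has residual variance $25/116$ in $D_j$ when $j$ is a leaf. Thus Assumption 3 holds with $\tau=1/4-25/116=1/29$. Moreover,
$$M=5/4,\qquad\beta_{\min}=2/5,\qquad L=11/5,\qquad\nu=1/5 .$$
None of these values depends on $p$, so $O(K\log(p/\delta))$ observations suffice.

## 5. Discussion and Future Works

Backward selection does not need a sparse moralized graph: an indegree bound gives logarithmic sample complexity in polynomial time.

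The joint dependence on the parameters is not fully determined. With the worst-case value $R=L/\beta_{\min}$, the ordering term contains the product $\tau^{-2}\beta_{\min}^{-2}$, while Theorem 9 gives only the sum. We do not know whether hubs with many weak edges make the product necessary. We also retain the variance bound $M$ and the minimum edge weight. The constants are not optimized, and no numerical experiments were carried out.

## Appendix A. Proof for Theorem 6

All upper bounds use one concentration event. Put
$$\eta_{jk}=\sqrt{M/v(k\mid W_{jk})}\ \xi(k\mid W_{jk}),$$
which has variance $M$. Let $\mathcal Y$ consist of all $\eta_{jk}$, all $\epsilon_j$, and the residuals $\xi(j\mid W_{jk})$ for edges $k\to j$. Let $\mathcal U$ consist of all $a_j$ and, when Assumption 3 is imposed, one fixed choice of the vectors $u^{j\ell}$ in (7). Neither collection depends on the data.

**Lemma 11.** *Let Assumption 2 hold, let $t>0$, and define $\zeta,T$ from $t$ as in (4). For $n$ i.i.d. observations, with probability at least $1-8p^3e^{-t}$, the following hold for all $Y\in\mathcal Y$, $m\in V$ and $u\in\mathcal U$:*
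$$|\mathbb P_n\psi(Y)\widetilde X_m-\mathbb EYX_m|\le3\zeta,\qquad \mathbb P_n\psi(Y)^2\le\mathbb EY^2+3\zeta, \tag{10}$$
$$T\,\mathbb P_n\big|\langle u,\widetilde X\rangle-\psi(\langle u,X\rangle)\big|\le4\zeta\|u\|_1,\qquad \mathbb P_n\psi(\langle u,X\rangle)^2\le\mathrm{Var}\langle u,X\rangle+3\zeta. \tag{11}$$
*Moreover, $|\mathbb E\psi(\epsilon_j)|\le\zeta/(8T)$ for every $j$.*

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $Z_1,\dots,Z_n$ are independent, $|Z_i|\le c$ and $n^{-1}\sum_i\mathbb EZ_i^2\le s^2$, then with probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_i(Z_i-\mathbb EZ_i)\Big|\le s\sqrt{2t/n}+ct/n. \tag{12}$$

**Proof of Theorem 6.** The sample size condition says that
$$\zeta\le\frac{\beta_{\min}\sqrt{M\nu}}{30L}. \tag{13}$$
Since $\beta_{\min}\le1\le L$ and $\nu\le M$, this gives $3\zeta\le M$ and $4\zeta\le\sqrt{M\nu}/2$.

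For each $k$ preceding $j$ in the given ordering, define the deterministic set
$$C_{jk}=\big(\{m:m\text{ precedes }k\}\cup\mathrm{Pa}(j)\big)\setminus k\ \subset W_{jk}.$$
This is the set that the algorithm uses if its earlier decisions for $j$ were correct. Let $z=z^{jk}$ be the output of (6) for $C=C_{jk}$, and let $\widehat\beta_{jk}$ be the resulting estimate.

*Noise.* All nodes of $C_{jk}\cup\{k\}$ precede $j$, so $z$ is independent of the $n$ copies of $\epsilon_j$. Condition on $z$ and apply (12) to $Z_i=z_i\psi(\epsilon_j^{(i)})$, with $c=T^2$ and $s^2=2M^2$. Each $Z_i$ has mean at most $\zeta/8$ in magnitude. Hence
$$|\mathbb P_nz\psi(\epsilon_j)|\le\zeta/8+2\zeta/\sqrt K+\zeta\le3\zeta \tag{14}$$
with probability at least $1-2e^{-t}$. Thus Lemma 11 and all instances of (14) hold outside an event of probability at most $(8p^3+p^2)e^{-t}\le\delta/2$. We assume from now on that they hold.

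*Denominator.* The variable $\eta_{jk}$ has variance $M$ and is uncorrelated with $X_{C_{jk}}$. By (10), the vector of observed values of $\psi(\eta_{jk})$ is feasible in (6). Also $\mathbb E\eta_{jk}X_k=\sqrt{Mv(k\mid W_{jk})}\ge\sqrt{M\nu}$. Allowing for the optimization error, we obtain
$$\mathbb P_nz\widetilde X_k\ge\sqrt{M\nu}-4\zeta\ge\sqrt{M\nu}/2 .$$

*Numerator.* Write $\Delta=\langle a_j,\widetilde X\rangle-\psi(\epsilon_j)$. Then
$$\mathbb P_nz\widetilde X_j-\beta_{jk}\mathbb P_nz\widetilde X_k=\sum_{m\in\mathrm{Pa}(j)\setminus k}\beta_{jm}\mathbb P_nz\widetilde X_m+\mathbb P_nz\psi(\epsilon_j)+\mathbb P_nz\Delta .$$
Since $\mathrm{Pa}(j)\setminus k\subset C_{jk}$, the constraints in (6) bound the magnitude of the first term by $3\zeta(L-1)$. The second is bounded by $3\zeta$, by (14). The third is bounded by $T\,\mathbb P_n|\Delta|\le4\zeta L$, by (11). The total is $7\zeta L$, so (13) yields
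$$|\widehat\beta_{jk}-\beta_{jk}|\le\frac{14\zeta L}{\sqrt{M\nu}}<\frac{\beta_{\min}}2 .$$

By Assumption 4, the test based on $C_{jk}$ is correct. Induction along the reverse scan shows that the algorithm uses exactly these sets, so all of its decisions are correct. ∎

## Appendix B. Proofs for Theorems 7, 9 and 10

**Lemma 12.** *On the event of Lemma 11, the following hold, even if up to $t$ entries in each column are altered before (5) is computed.*

*(a) If $\xi(j\mid S)\in\mathcal Y$ and $S'\subset S$, then $\widehat v(j\mid S')\ge v(j\mid S)$.*

*(b) If $u\in\mathcal U\cap U(j,S)$, then $\widehat v(j\mid S)\le\mathrm{Var}\langle u,X\rangle+29\zeta\|u\|_1$.*

### B.1 Proof for Theorem 7

The sample size condition gives $29\zeta R<\tau$. Work on the event of Lemma 11, which has probability at least $1-\delta/2$.

We show by induction that the remaining set $A$ is closed downward under $\prec$, and that the removed node is maximal in $A$. The initial set $V$ is closed downward.

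Let $A$ be closed downward, and suppose that $\ell\in A$ is not maximal. Choose a maximal $j\in A$ with $\ell\prec j$. Then $D_j\subset A$ and $\mathrm{Pa}(j)\subset A\setminus j\subset\mathrm{Nd}(j)$. By (2) and Lemma 12(a),
$$\widehat v(j\mid A\setminus j)\ge\sigma_j^2.$$
The vector $u^{j\ell}$ belongs to $U(\ell,A\setminus\ell)$, so (7) and Lemma 12(b) give
$$\widehat v(\ell\mid A\setminus\ell)\le\sigma_j^2-\tau+29\zeta R<\sigma_j^2 .$$
Hence $\ell$ is not selected. The selected node is therefore maximal, and its removal leaves a set closed downward. A maximal node has no child in $A$, so $\widehat\pi$ is an ordering of $G$. ∎

### B.2 Proof for Theorem 9

The argument is a standard use of Fano's inequality, as in the equal-variance lower bounds of Gao et al. (2022) and Daskalakis et al. (2025). Given laws $P_1,\dots,P_h$ and any reference law $P_0$, every test of the index from $N$ observations has maximal error probability at least
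$$1-\frac{N\max_i\mathrm{KL}(P_i\|P_0)+\log2}{\log h}.$$
Divide the nodes into $h=\lfloor p/2\rfloor\ge16$ independent pairs. A leftover node is isolated and standard Gaussian.

*Weak edges.* Under $P_0$, each pair has independent coordinates of variances $1$ and $3/2$. To obtain $P_i$, keep the errors and add an edge of weight $\beta_{\min}$ from the first to the second node of pair $i$. Condition (7) holds with a basis vector and gap $1/2\ge\tau$. The divergence is $\beta_{\min}^2/3$.

*Small gaps.* Under $P_0$, each pair has covariance
$$\Gamma=\begin{pmatrix}1&1/2\\1/2&1+2\tau\end{pmatrix}.$$
This is an edge of weight $1/2$ from the first node to the second, with error variances $1$ and $3/4+2\tau$. Its backward gap is $(3/4+2\tau)\,2\tau/(1+2\tau)\ge\tau$, attained by a vector of $\ell_1$-norm at most $3/2$. To obtain $P_i$, exchange the two nodes of pair $i$, which reverses its edge. If $\Gamma'$ is the exchanged matrix, the divergence is
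$$\tfrac12\big(\mathrm{tr}(\Gamma^{-1}\Gamma')-2\big)=\frac{2\tau^2}{3/4+2\tau}\le3\tau^2 .$$

Both families have variances at most $2$ and $L\le2$, and Proposition 5(b) gives $\nu\ge3/4$. Within each family the $h$ graphs are distinct. One of the two families has divergences at most $3\min\{\tau,\beta_{\min}\}^2$. For that family, the error probability is at least $1-1/4-1/4$. ∎

### B.3 Proof for Theorem 10

Apply Lemma 11 to the observations before corruption. Its event has probability at least $1-\delta$. Since $\alpha n\le t$, Lemma 12 applies on this event to every permitted corruption. The hypothesis gives $29\zeta R<\tau$ and $29\zeta L<\nu\beta_{\min}^2/2$. The argument of Section B.1 therefore shows that $\widehat\pi$ is an ordering of $G$.

If $\mathrm{Pa}(j)\subset S\subset\mathrm{Nd}(j)$, then (2) and Lemma 12 with $u=a_j$ give
$$\sigma_j^2\le\widehat v(j\mid S)<\sigma_j^2+\nu\beta_{\min}^2/2. \tag{15}$$
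In particular, (15) holds for the set of all predecessors of $j$.

Suppose that the scan for $j$ has been correct before reaching $k$. Then $\mathrm{Pa}(j)\setminus k\subset C\subset W_{jk}$. If $k\notin\mathrm{Pa}(j)$, then (15) also holds for $C$, and $k$ is rejected.

If $k\in\mathrm{Pa}(j)$, then $W_{jk}\cup\{k\}\subset\mathrm{Nd}(j)$. Projecting (1) gives
$$\xi(j\mid W_{jk})=\epsilon_j+\beta_{jk}\,\xi(k\mid W_{jk}),$$
and the two summands are uncorrelated. Lemma 12(a) yields $\widehat v(j\mid C)\ge\sigma_j^2+\nu\beta_{\min}^2$, so $k$ is accepted. Induction along the scan completes the proof. ∎

## Appendix C. Useful Propositions and their Proofs

### C.1 Proof for Proposition 1

For a set $H$ with $\ell\in H\subset A$, put
$$w=\sum_{c\in H}\frac{a_{c\ell}^2}{\sigma_c^2},\qquad u=\frac1w\sum_{c\in H}\frac{a_{c\ell}}{\sigma_c^2}\,a_c .$$
Since $A$ is ancestral, $u$ is supported on $A$, and $u_\ell=1$ by construction. The identity $\langle a_c,X\rangle=\epsilon_c$ and the triangle inequality give
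$$\mathrm{Var}\langle u,X\rangle=\frac1w,\qquad \|u\|_1\le\frac Lw\sum_{c\in H}\frac{|a_{c\ell}|}{\sigma_c^2}. \tag{16}$$
Take $H=A$. By (3), $u$ attains $v(\ell\mid A\setminus\ell)$, and the minimizer is unique because $\Sigma$ is positive definite. Each nonzero $a_{c\ell}$ is either $1$ or the negative of an edge weight. Thus $|a_{c\ell}|\le a_{c\ell}^2/\beta_{\min}$, and (16) gives $\|u\|_1\le L/\beta_{\min}$. ∎

### C.2 Proof for Proposition 5

(a) The set $D_j$ is ancestral, so the first claim follows from Proposition 1.

For equal variances, let $\prec$ be ancestry. If $\ell\prec j$, then $\ell$ has a child $c\in D_j$. Apply (16) with $A=D_j$ and $H=\{\ell,c\}$, and write $b=|\beta_{c\ell}|$. The resulting vector satisfies
$$\mathrm{Var}\langle u,X\rangle=\frac{\sigma^2}{1+b^2}\le\sigma^2-\frac{\sigma^2\beta_{\min}^2}2,\qquad\|u\|_1\le L\frac{1+b}{1+b^2}\le2L .$$

(b) Monotonicity gives $v(k\mid W_{jk})\ge v(k\mid V\setminus k)=1/\Theta_{kk}$.

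For the second bound, let $S=\mathrm{Pa}(j)\cap\mathrm{De}(k)$, so that $W_{jk}=\mathrm{Nd}(k)\cup S$ and $|S|\le q$. Let $Q$ be the covariance matrix of the residuals of $(X_k,X_S)$ after projection on $X_{\mathrm{Nd}(k)}$. Its determinant is the product of the successive residual variances, taken in any order.

First take $k$, followed by $S$ in an order compatible with $G$. Each node is then projected only on its own non-descendants. By (2) and monotonicity, $\det Q\ge\sigma_{\min}^{2(|S|+1)}$. Taking $k$ last instead gives $\det Q\le M^{|S|}v(k\mid W_{jk})$. Since $\sigma_{\min}^2\le M$, the bound follows.

If there is no directed path with two edges, then $S$ is always empty and $v(k\mid W_{jk})=\sigma_k^2$.

(c) Let $\beta_j=(\beta_{jk})_k$. Then $\lambda_{\min}\|\beta_j\|_2^2\le\mathrm{Var}\langle\beta_j,X\rangle\le M$, and the Cauchy–Schwarz inequality gives the first bound. For each parent $k$,
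$$M\ge\mathrm{Var}\langle\beta_j,X\rangle\ge\beta_{jk}^2\,v(k\mid\mathrm{Pa}(j)\setminus k)\ge\beta_{jk}^2\nu ,$$
which gives the second. ∎

## Appendix D. Useful Lemmas and their Proofs

### D.1 Proof for Lemma 11

The definitions give $KM^2/T^2=T^2t/n=\zeta$.

Call $Y$ *admissible* if it is a linear combination of $X_1,\dots,X_p$ with variance at most $M$. All $X_m$, all members of $\mathcal Y$, and all $\langle u,X\rangle$ with $u\in\mathcal U$ are admissible. Write an admissible variable as $Y=\sum_cg_c\epsilon_c$. Independence and $K\ge3$ give
$$\mathbb EY^4=\sum_cg_c^4\,\mathbb E\epsilon_c^4+3\sum_{c\ne c'}g_c^2g_{c'}^2\sigma_c^2\sigma_{c'}^2\le KM^2 .$$
For $s\ge1$ we have $(s-1)/s^3\le4/27$ and $(s-1)/s^4\le27/256$. Hence
$$|y-\psi(y)|\le\min\left\{\frac{|y|^3}{6T^2},\frac{y^4}{8T^3}\right\}.$$
In particular, $\mathbb E|Y-\psi(Y)|\le\zeta/(8T)$. Since the errors are centered, this proves the last assertion of the lemma.

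*Products.* For admissible $Y$ and $Y'$, Hölder's inequality gives
$$\mathbb E|YY'-\psi(Y)\psi(Y')|\le\frac{\mathbb E|Y|^3|Y'|+\mathbb E|Y||Y'|^3}{6T^2}\le\frac\zeta3 .$$
Apply (12) to $\psi(Y)\psi(Y')$, with $c=T^2$ and $s^2=KM^2$. With probability at least $1-2e^{-t}$,
$$|\mathbb P_n\psi(Y)\psi(Y')-\mathbb EYY'|\le(1/3+\sqrt2+1)\zeta\le3\zeta .$$
This covers each inequality in (10) and the second inequality in (11).

*Truncation errors.* Fix $u\in\mathcal U$, note that $\|u\|_1\ge1$, and put $Z=|\langle u,\widetilde X\rangle-\psi(\langle u,X\rangle)|$. Then
$$0\le Z\le2T\|u\|_1,\qquad \mathbb EZ\le(\|u\|_1+1)\frac\zeta{8T}\le\frac{\|u\|_1\zeta}{4T},\qquad \mathbb EZ^2\le\frac{\|u\|_1^2\zeta}2 .$$
By (12) and $t/n=\zeta/T^2$, with probability at least $1-2e^{-t}$,
$$\mathbb P_nZ\le(1/4+1+2)\|u\|_1\zeta/T .$$
This gives the first inequality in (11).

Finally, $|\mathcal Y|\le2p^2$ and $|\mathcal U|\le p^2$. There are therefore at most $2p^2(p+1)+2p^2\le4p^3$ inequalities, and a union bound completes the proof. ∎

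### D.2 Proof for Lemma 12

Altering $t$ entries of a column changes the truncated column by at most $2Tt/n$ in mean absolute value. Since $\rho$ is $2T$-Lipschitz, the average loss at any $u$ changes by at most $4T^2(t/n)\|u\|_1=4\zeta\|u\|_1$. Below, $\mathbb P_n$ refers to the unaltered data.

(a) Write $\xi=\xi(j\mid S)$ and $v=v(j\mid S)$, and let $u\in U(j,S')$. Then $\mathbb E\xi\langle u,X\rangle=v$ and $\|u\|_1\ge1$. Choose $z=\psi(\xi)$ in the definition of $\rho$. By (10),
$$\mathbb P_n\rho(\langle u,\widetilde X\rangle)\ge2\sum_mu_m\mathbb P_n\psi(\xi)\widetilde X_m-\mathbb P_n\psi(\xi)^2\ge2v-6\zeta\|u\|_1-v-3\zeta\ge v-9\zeta\|u\|_1 .$$
After alteration the average loss is at least $v-13\zeta\|u\|_1$. The penalty in (5) makes up the difference for every $u$.

(b) Let $Y=\langle u,X\rangle$. Since $\rho(\psi(Y))=\psi(Y)^2$, the Lipschitz property and (11) give
$$\mathbb P_n\rho(\langle u,\widetilde X\rangle)\le\mathrm{Var}(Y)+3\zeta+8\zeta\|u\|_1 .$$
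Alteration adds at most $4\zeta\|u\|_1$, the penalty adds $13\zeta\|u\|_1$, and the optimization error adds at most $\zeta$. As $\|u\|_1\ge1$, the total is at most $\mathrm{Var}(Y)+29\zeta\|u\|_1$. ∎
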